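# The Constant Coefficients of a Varying-Coefficient Partially Linear Model after Mallows-Type Averaging

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

When it is unknown which covariates of a varying-coefficient partially linear model enter parametrically, model averaging estimates every coefficient by a curve. This article asks whether a coefficient that is in fact constant is still estimated at the root-$n$ rate. We assume a fixed number of bounded covariates, smooth coefficient functions, a fixed candidate set containing the true model, error variances estimated from a correct model, and a bandwidth of order $n^{-1/5}$. The Mallows weights can then use incorrect models to cancel smoothing bias. Root-$n$ consistency holds if and only if an explicit projection onto a polyhedral cone has no parametric component. If it has one, no asymptotically optimal weight choice is root-$n$ consistent. If it has none, and no constant coefficient is zero, we obtain the limiting distribution, which is free of the kernel and the bandwidth constant. Under homoscedasticity, correct models that let constants vary add to its mean squared error at most a universal multiple of the oracle value, whatever the correlation among covariates. For nonzero constant coefficients, a one-step correction recovers the oracle distribution with limiting loss no larger than that of the best model average.

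**KEYWORDS:** Asymptotic optimality; Mallows criterion; Model averaging; Root-$n$ consistency; Statistical dimension; Varying-coefficient partially linear model

## 1. Introduction

A main attraction of the varying-coefficient partially linear model (VCPLM) of Li et al. (2002) is that its constant coefficients can be estimated at the parametric rate. Fan and Huang (2005) showed that profile least squares achieves this rate with the usual bandwidth of order $n^{-1/5}$. Their result presumes that one knows which coefficients are constant. Xia, Zhang, and Tong (2004) and Hu and Xia (2012) developed selection methods for the case where one does not.

Zhu, Wan, Zhang, and Zou (2019) proposed to average instead. They extended the Mallows criterion of Hansen (2007) to candidates that differ both in the covariates they include and in the part of the model to which each covariate is assigned. They proved asymptotic optimality when all candidates are incorrect. In their average, the same coefficient is fitted as a constant by some models and as a curve by others. It is therefore natural to ask what becomes of the parametric rate.

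Existing theory does not settle this question. Hjort and Claeskens (2003), Liu (2015), and Zhang and Liu (2019) derived distributions of averaging estimators in parametric models. Wang, Zou, and Wan (2012) did so for a VCPLM whose parametric part is designated in advance. For semiparametric candidate sets containing a correct model, Zou et al. (2021) and Zhuang, Lv, and Li (2026) proved that the total weight on incorrect models tends to zero. Peng (2026) obtained minimax excess loss bounds for Mallows averaging of affine estimators. These results do not resolve the weights finely enough: a vanishing weight on an incorrect model can still cause an error much larger than $n^{-1/2}$.

We determine the weights to the required accuracy, for a fixed number of covariates and a fixed candidate set that contains the true model. Write $h$ for the bandwidth. Two effects appear.

First, incorrect models may receive weight of order $h^2$, because their misspecification can offset the smoothing bias of the true model. This weight may carry a bias of order $h^2$ into the constant coefficients. We give a necessary and sufficient condition for this to happen (Theorem 1). When $h$ is of order $n^{-1/5}$, every asymptotically optimal weight choice has the same bias (Theorem 2).

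Second, a correct model that lets a constant coefficient vary receives weight $O_p(h^{1/2})$ and has noise of order $(nh)^{-1/2}$. The product is of order $n^{-1/2}$ and survives in the limiting distribution, even with undersmoothing (Theorem 3). With $k$ constant coefficients there are $2^k-1$ ways to let some of them vary. Under homoscedasticity, their joint cost is nevertheless $O(k)$ for any correlation structure (Theorem 4). When the constant coefficients are nonzero, one further smoothing step removes both effects (Theorem 5).

Several ingredients have precedents. Fan and Ullah (1999) found that a data-driven combination of a parametric and a kernel fit can retain the parametric rate. Glad (1998) used incorrect parametric models to reduce smoothing bias, and Rice (1986) showed that smoothing bias can contaminate the parametric part of a partial spline. Theorem 2 is in the spirit of the conflict between prediction and identification found by Yang (2005), but it holds at a single fixed data-generating process.

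Sections 2 and 3 describe the estimators. Section 4 states the results, Section 5 works out an example, and Section 6 concludes. All proofs are in the Appendix.

## 2. Model Set-Up and Estimation

The data follow
$$y_i=\mu_i+\epsilon_i=x_i^\top\beta+z_i^\top\alpha(t_i)+\epsilon_i=v_i^\top\theta(t_i)+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where $x_i\in\mathbb R^k$, $z_i\in\mathbb R^r$, $v_i=(x_i^\top,z_i^\top)^\top$, and $\theta=(\beta^\top,\alpha^\top)^\top$. The dimensions $k,r\ge1$ are fixed, $p=k+r$, and no component of $\alpha$ is constant. The analyst observes $(y_i,v_i,t_i)$ but does not know how $v_i$ splits into $x_i$ and $z_i$.

Let $Y$, $\mu$, and $\epsilon$ be the corresponding $n$-vectors. For a function $g:[0,1]\to\mathbb R^p$, let $Vg$ be the vector with entries $v_i^\top g(t_i)$, and let $g_x$ denote the first $k$ coordinates of $g$. Both conventions apply columnwise to matrices.

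Model $m$ consists of disjoint sets $J_m,S_m\subseteq\{1,\dots,p\}$. Its parameter space $\Theta_m$ contains the square-integrable functions whose coordinates are constant on $J_m$, unrestricted on $S_m$, and zero elsewhere. The model is *correct* if $\theta\in\Theta_m$. The *true model*, labeled $0$, has $J_0=\{1,\dots,k\}$ and $S_0=\{k+1,\dots,p\}$.

Each model is fitted by profile least squares with kernel $K$ and a common bandwidth $h$. Let $U_m(t)$ be the $p\times n$ matrix that maps a response vector to its local linear coefficient estimates at $t$, based on the covariates in $S_m$ and padded with zeros. Let $A_m$ have rows $v_i^\top U_m(t_i)$. Let $E_m$ be the $p\times|J_m|$ selection matrix of $J_m$, and put $X_m=VE_m$ and $\tilde X_m=(I-A_m)X_m$. Then
$$\hat\beta_m=(\tilde X_m^\top\tilde X_m)^{-1}\tilde X_m^\top(I-A_m)Y,\qquad \hat\theta_m(t)=E_m\hat\beta_m+U_m(t)(Y-X_m\hat\beta_m).\tag{2}$$
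The fitted vector is $\hat\mu_m=V\hat\theta_m=P_mY$, where $P_m=A_m+\hat P_m(I-A_m)$ and $\hat P_m$ projects onto the columns of $\tilde X_m$.

## 3. Model Averaging and the Misspecification Cone

For $w$ in the unit simplex $\mathcal H$ over the candidates, put $\hat\mu(w)=\sum w_m\hat\mu_m$, $P(w)=\sum w_mP_m$, and $L_n(w)=\|\hat\mu(w)-\mu\|^2$. Zhu et al. (2019) choose a minimizer $\tilde w$ of
$$\hat C_n(w)=\|Y-\hat\mu(w)\|^2+2\operatorname{tr}\{P(w)\hat\Omega\},\qquad\hat\Omega=\operatorname{diag}(\hat\epsilon_1^2,\dots,\hat\epsilon_n^2),\tag{3}$$
where $\hat\epsilon$ is the residual vector of a model $M^*$. Our object is the implied estimator of $\beta$,
$$\hat\beta(t;w)=\sum_m w_m\hat\theta_{m,x}(t).$$

The candidates fall into three groups:

- $\mathcal I$, the incorrect models;
- $\mathcal O$, the correct models for which $T_m=S_m\setminus S_0$ is nonempty;
- $\mathcal P$, the correct models with $S_m=S_0$.

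If no $\beta_j$ is zero, only model $0$ can belong to $\mathcal P$. Write $w_{\mathcal I}$ and $w_{\mathcal O}$ for the total weights of the first two groups.

Let $f$ be the density of $t_i$, and define
$$\Sigma(t)=E(v_iv_i^\top\mid t_i=t),\qquad \Xi(t)=E(\epsilon_i^2v_iv_i^\top\mid t_i=t),\qquad\langle g,g'\rangle=\int_0^1g^\top\Sigma g'f\,dt.$$
Denote the associated norm by $\|\cdot\|_\Sigma$ and the orthogonal projection onto $\Theta_m$ by $\pi_m$. Put $\kappa=\int s^2K(s)\,ds$ and $\nu=\int K^2$.

The misspecification of model $m$ is $b_m=\pi_m\theta-\theta$, and that of an average is $b_w=\sum_{m\in\mathcal I}w_mb_m$. The leading smoothing bias of a correct model is $h^2B$, where $B=\kappa\theta''/2$. The best available cancellation of this bias is
$$b^*=\arg\min_{b\in\mathcal B}\|B+b\|_\Sigma,\qquad \mathcal B=\Big\{\sum_{m\in\mathcal I}a_mb_m:a_m\ge0\Big\}.\tag{4}$$
Although $B_x\equiv0$, the component $b_x^*$ need not vanish.

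For a positive definite matrix $D$ and an index set $S$, let $D_S^+$ contain $(D_{SS})^{-1}$ in its $S\times S$ block and zeros elsewhere. Put
$$\Sigma_m^+=\Sigma_{S_m}^+,\qquad G_m=(I-\Sigma_m^+\Sigma)E_m,\qquad\Gamma=G_0^\top\Sigma G_0,\qquad\Lambda=G_0^\top\Xi G_0.$$
Thus $\Gamma(t)$ is the second moment matrix of $x_i$ after partialling out $z_i$ at $t_i=t$. Finally, let $\bar\Gamma=\int\Gamma f\,dt$, and write $\Gamma_m^+=\Gamma_{T_m}^+$ for $m\in\mathcal O$.

## 4. Asymptotic Properties of the Averaged Coefficients

Limits are taken as $n\to\infty$, and $c$ and $C$ denote positive constants.

**Condition (C.1).** The triples $(v_i,t_i,\epsilon_i)$ are iid and $v_i$ is bounded. Moreover, $E(\epsilon_i\mid v_i,t_i)=0$, $E(\epsilon_i^2\mid v_i,t_i)\ge c$, and $E(\epsilon_i^4\mid v_i,t_i)\le C$.

**Condition (C.2).** The density $f$ has support $[0,1]$. On this interval, $f$ is positive, $\Sigma$ is positive definite, $\Xi$ is continuous, and $f$, $\Sigma$, and $\alpha''$ are Lipschitz.

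**Condition (C.3).** The kernel is a symmetric Lipschitz density vanishing outside $[-1,1]$. The bandwidth is nonrandom, with $nh^5=O(1)$ and $nh^3/\log n\to\infty$.

**Condition (C.4).** The candidate set is fixed and contains model $0$. The model $M^*$ is correct.

*Remark 1.* Condition (C.1) permits heteroscedasticity, and Condition (C.3) covers both the order $n^{-1/5}$ and undersmoothing. The model $M^*$ need not be a candidate. The model in which all coefficients vary is always correct and may be used. Remark 2 treats an incorrect $M^*$.

### 4.1. Rate of Convergence

**Theorem 1.** Under Conditions (C.1)–(C.4), $\tilde w_{\mathcal O}=O_p(h^{1/2})$ and $\|b_{\tilde w}-h^2b^*\|_\Sigma=O_p(n^{-1/2})$. For every $t\in(0,1)$,
$$\hat\beta(t;\tilde w)=\beta+h^2b_x^*(t)+O_p(n^{-1/2}).\tag{5}$$
Hence, if $nh^4\to\infty$, the estimator is root-$n$ consistent at every $t\in(0,1)$ if and only if $b_x^*\equiv0$.

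At the usual bandwidth, the rate drops to $n^{-2/5}$ wherever $b_x^*(t)\neq0$. Yet every correct candidate that treats a coefficient as constant estimates it at rate $n^{-1/2}$. The next theorem shows that a different weight criterion cannot repair this without sacrificing optimality. We call data-dependent weights $w$ *asymptotically optimal* if $L_n(w)/\inf_{\mathcal H}L_n\to1$ in probability.

**Theorem 2.** Let Conditions (C.1)–(C.4) hold and $nh^5\to\lambda\in(0,\infty)$. Then
$$h\inf_{\mathcal H}L_n\xrightarrow{P}\ell^*=\ell_0+\lambda\|B+b^*\|_\Sigma^2,\qquad\ell_0=\nu\int_0^1\operatorname{tr}(\Sigma_0^+\Xi)\,dt.$$
Weights $w$ are asymptotically optimal if and only if $w_{\mathcal O}\to0$ and $h^{-2}b_w\to b^*$ in probability. In particular, $\tilde w$ is asymptotically optimal. Every asymptotically optimal $w$ satisfies
$$h^{-2}\{\hat\beta(t;w)-\beta\}\xrightarrow{P}b_x^*(t),\qquad t\in(0,1).$$

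Thus, when $b^*\ne0$, putting all weight on the true model is not asymptotically optimal. When $b_x^*\not\equiv0$, asymptotic optimality and root-$n$ consistency are incompatible.

### 4.2. Limiting Distribution

For $m,l\in\mathcal O$, let $Q_{ml}=\int_0^1\operatorname{tr}(\Gamma_m^+\Gamma\Gamma_l^+\Lambda)\,dt$. Introduce three independent centered Gaussian objects:

- a linear process $\mathbb W$ with $\operatorname{cov}\{\mathbb W(g),\mathbb W(g')\}=\int g^\top\Xi g'f\,dt$;
- a vector $\zeta=(\zeta_m)_{m\in\mathcal O}$ with $\operatorname{cov}(\zeta_m,\zeta_l)=2\int\operatorname{tr}(\Gamma_m^+\Lambda\Gamma_l^+\Lambda)\,dt$;
- a vector $\xi_t$ with covariance matrix $\Lambda(t)/f(t)$.

The limit of the oracle estimator $\sqrt n(\hat\beta_0-\beta)$ is $N=\bar\Gamma^{-1}\mathbb W(G_0)$. Let $\mathcal B_0$ be the cone generated by those $b_m$ with $\langle b_m,B+b^*\rangle=0$.

**Theorem 3.** Let Conditions (C.1)–(C.4) hold and $\mathcal P=\{0\}$. Suppose that either

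(a) $nh^4\to0$, in which case put $\mathcal K=\mathcal B$; or

(b) $nh^4\to\infty$ and $b_x^*\equiv0$, in which case put $\mathcal K=\mathcal B_0+\mathbb Rb^*$.

Define
$$\hat b=\arg\min_{b\in\mathcal K}\{\|b\|_\Sigma^2-2\mathbb W(b-\pi_0b)\},\qquad\hat u\in\arg\min_{u\ge0}\{u^\top Qu-2\zeta^\top u\}.$$
Then, for every $t\in(0,1)$,
$$\sqrt n\{\hat\beta(t;\tilde w)-\beta\}\xrightarrow{d}\mathcal L_t=N+\hat b_x(t)+\sum_{m\in\mathcal O}\hat u_m\Gamma_m^+(t)\xi_t.\tag{6}$$
The last sum does not depend on the choice of $\hat u$.

Within each regime, the limit involves neither the kernel nor the bandwidth. Its last term is the same in both regimes, so undersmoothing does not remove it.

To measure that term, put $\Pi_T(t)=\Gamma^{1/2}\Gamma_T^+\Gamma^{1/2}$, which is an orthogonal projection of rank $|T|$. Give matrix-valued functions the inner product $\int_0^1\operatorname{tr}(W^\top W')\,dt$. Let $\delta$ be the statistical dimension (Amelunxen et al. 2014) of the cone generated by $\{\Pi_{T_m}:m\in\mathcal O\}$. That is, $\delta$ is the mean squared norm of the projection of a standard Gaussian vector onto this cone.

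**Theorem 4.** In the setting of Theorem 3, let $E(\epsilon_i^2\mid v_i,t_i)=\sigma^2$. Then
$$\int_0^1E(\mathcal L_t^\top\Gamma\mathcal L_t)f\,dt=\sigma^2(k+2\delta)+E\int_0^1\hat b_x^\top\Gamma\hat b_xf\,dt.\tag{7}$$
There is an absolute constant $C_0$ such that $\delta\le C_0k$ for every $k$, every $\Gamma(\cdot)$, and every candidate set. If $\Gamma(\cdot)$ is diagonal and every singleton in $\{1,\dots,k\}$ occurs as some $T_m$, then $\delta=k/2$.

The oracle value of (7) is $\sigma^2k$, so in the diagonal case the models in $\mathcal O$ exactly double it. In general the cone has up to $2^k-1$ generators, and the bound on $\delta$ requires no control of the condition number of $\Gamma$.

*Remark 2.* Zhu et al. (2019) take $M^*$ to be a candidate with the most covariates. In their empirical example, 14 of the 50 candidates tie by this rule, and the choice among tied models can affect the limit. Suppose that $M^*$ is incorrect, $K(0)>0$, and $v_i$ has a density given $t_i$. Then $P(\tilde w_{\mathcal O}=0)\to1$. Theorems 1 and 2 remain true, and Theorem 3 holds with the last term of (6) deleted. A misspecified variance estimate therefore removes the second effect but leaves the first unchanged.

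### 4.3. A One-Step Correction

Let $\hat m$ be the model with the largest weight in $\tilde w$. Keep its constant coefficients, and correct its varying coefficients by smoothing the difference between the average and its own fit:
$$\check\theta(t)=\hat\theta_{\hat m}(t)+U_{\hat m}(t)\{\hat\mu(\tilde w)-\hat\mu_{\hat m}\},\qquad\check\mu=V\check\theta.$$

**Theorem 5.** Let Conditions (C.1)–(C.4) hold, $\mathcal P=\{0\}$, and $nh^5\to\lambda\in(0,\infty)$. With probability tending to one, $\check\theta_x\equiv\hat\beta_0$, so that $\sqrt n\{\check\theta_x(t)-\beta\}\xrightarrow{d}N$. Moreover,
$$\frac{\|\check\mu-\mu\|^2}{\inf_{\mathcal H}L_n}\xrightarrow{P}1-\frac{\lambda}{\ell^*}\int_0^1b_x^{*\top}\Gamma b_x^*f\,dt.$$

The corrected estimator is not a model average, so Theorem 2 does not apply to it. It strictly improves on the infeasible best average exactly when that average loses the root-$n$ rate.

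## 5. An Example

With one varying coefficient, the condition in Theorem 1 can reduce to the sign of a covariance.

**Corollary 1.** Let Conditions (C.1)–(C.4) hold and $nh^4\to\infty$. Suppose that $r=1$, that $\Sigma$ does not depend on $t$, and that $E(x_{ij}z_i)\ne0$ for every $j$. Suppose also that every candidate uses all $p$ covariates and lets at least one coefficient vary, and that some candidate is incorrect. Then $\hat\beta(t;\tilde w)$ is root-$n$ consistent at every $t\in(0,1)$ if and only if
$$\operatorname{cov}\{\alpha(t_i),\alpha''(t_i)\}\le0.$$
If the inequality is strict, then $\hat b=0$ in (6).

Take $t_i$ uniform, and consider the two leading coefficient functions in the simulation designs of Zhu et al. (2019).

For $\alpha(t)=te^{-t}$, both $\alpha$ and $\alpha''$ increase on $[0,1]$. The covariance is positive, and the root-$n$ rate is lost.

For $\alpha(t)=\sin2\pi t$, the covariance is negative, and the rate is kept. If the errors are homoscedastic and the diagonal case of Theorem 4 applies, then
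$$\sqrt n\{\hat\beta_j(t;\tilde w)-\beta_j\}\xrightarrow{d}\sigma\Gamma_{jj}^{-1/2}\{Z_1+\sqrt2\max(Z_2,0)Z_3\},$$
with $Z_1,Z_2,Z_3$ independent standard normal variables. This limit is not normal, and its variance is twice the oracle variance.

## 6. Concluding Remarks

Convergence of the weights to the true model does not give a semiparametric average the behavior of that model. The vanishing weights can change the limiting loss, the distribution of the constant coefficients, and even their rate of convergence.

Our results are pointwise in the data-generating process and require the true model to be a candidate. They do not cover coefficients that are nearly constant, or a growing number of covariates. The constant $C_0$ produced by our proof is large, and its best value remains open.

## Appendix: Proofs of Results

### A.1 Preliminary Results

The *design* is $(v_i,t_i)_{i\le n}$. Bounds written $O(\cdot)$ for random quantities hold on design events of probability tending to one, uniformly in $t$ and in the observation indices. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the nuclear norm. Let $\Omega$ be the conditional covariance matrix of $\epsilon$. If $a$ and $H$ depend only on the design, Condition (C.1) gives
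$$a^\top\epsilon=O_p(\|a\|),\qquad\epsilon^\top H\epsilon=\operatorname{tr}(H\Omega)+O_p(\|H\|_F)=O_p(\|H\|_1).\tag{A.1}$$
Condition (C.3) gives $(nh)^{-1/2}=o(h)$, $h^3=o(n^{-1/2})$, and $\sqrt nh^2=O(h^{-1/2})$. Put $\mathbb W_n(g)=n^{-1/2}\epsilon^\top Vg$.

Let $I_t=\{s:t+hs\in[0,1]\}$ and $\mathsf M_t=\int_{I_t}(1,s)^\top(1,s)K(s)\,ds$. Define
$$K_t(s)=(1,0)\mathsf M_t^{-1}(1,s)^\top K(s),\qquad\omega_j(t)=\frac{K_t\{(t_j-t)/h\}}{nhf(t)},\qquad B_h(t)=\frac{\theta''(t)}2\int_{I_t}s^2K_t(s)\,ds.$$
The functions $K_t$ and $B_h$ are uniformly bounded, and they equal $K$ and $B$ for $t\in[h,1-h]$. Let $\bar A_m$ have entries $\omega_j(t_i)v_i^\top\Sigma_m^+(t_i)v_j$, and let $\bar\theta_m$ be (2) computed from $\mu$ in place of $Y$.

Since $\Sigma_m^+\Sigma G_m=0$, we have
$$\pi_mg=\Sigma_m^+\Sigma g+G_m\langle G_m,G_m\rangle^{-1}\langle G_m,g\rangle.\tag{A.2}$$
For $m\in\mathcal O$, block inversion gives
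$$D_m:=\Sigma_m^+-\Sigma_0^+=G_0\Gamma_m^+G_0^\top,\qquad D_m\Sigma\Sigma_0^+=0.\tag{A.3}$$

**Lemma A.1.** The following hold for every model $m$ and every Lipschitz function $g$.

(a) Column $j$ of $U_m(t)$ equals $\omega_j(t)\Sigma_m^+(t)v_j+O(n^{-1})$ and vanishes if $|t_j-t|>h$. Also, $U_m(t)Vg=\Sigma_m^+\Sigma g(t)+O(h)$.

(b) The matrices $P_m$ and $\bar A_m$ have entries $O\{(nh)^{-1}\}$, operator norm $O(1)$, and Frobenius norm $O(h^{-1/2})$. Further, $\|A_m-\bar A_m\|_F=O(h^{1/2})$, and $P_m-A_m$ has entries $O(n^{-1})$ and nuclear norm $O(1)$.

(c) Uniformly in $t$, $\hat\theta_m(t)=\bar\theta_m(t)+U_m(t)\epsilon+O_p(n^{-1/2})$ and $\bar\theta_m=\theta+b_m+O_p(h)$. If $m$ is correct, then $\bar\theta_m=\theta+h^2B_h+O_p(h^3)$.

(d) $\|P_m^\top Vg-V\pi_mg\|=o_p(\sqrt n)$. Also, $\sqrt n(\hat\beta_0-\beta)=\bar\Gamma^{-1}\mathbb W_n(G_0)+o_p(1)$.

*Proof.* Put $s_j=(t_j-t)/h$. Bernstein's inequality and a grid in $t$ show that every interval of length $2h$ contains $O(nh)$ of the $t_j$, and that
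$$\frac1{nh}\sum_jK(s_j)s_j^av_jv_j^\top=f(t)\Sigma(t)\int_{I_t}s^aK(s)\,ds+O(h),\qquad a=0,1,2,3.\tag{A.4}$$
Here we used $\{\log n/(nh)\}^{1/2}=o(h)$. The normalized local Gram matrix is therefore $f(t)\mathsf M_t\otimes\Sigma_{S_mS_m}(t)+O(h)$. Inverting it and using $\int_{I_t}K_t=1$ proves (a).

By (a), $A_m$ and $\bar A_m$ have bounded absolute row and column sums. Their difference has $O(n^2h)$ nonzero entries, each $O(n^{-1})$. Also $\tilde X_m=V\hat G_m$, where $\hat G_m(t)=E_m-U_m(t)X_m=G_m(t)+O(h)$. Hence $n^{-1}\tilde X_m^\top\tilde X_m=\langle G_m,G_m\rangle+O_p(h)$, and the limit is nonsingular. Since $P_m-A_m=\hat P_m(I-A_m)$, part (b) follows.

For (c), write $\hat\theta_m(t)=U_m(t)Y+\hat G_m(t)\hat\beta_m$. The noise in $\hat\beta_m$ is $O_p(n^{-1/2})$ by (A.1). Part (a) and (A.2) give $\bar\theta_m=\pi_m\theta+O_p(h)$.

If $m$ is correct, (2) reproduces the $J_m$ part of $\theta$ exactly. Call the remaining part $\theta^{(m)}$. Local linear fitting reproduces linear functions, so Taylor's formula and (A.4) give
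$$U_m(t)V\theta^{(m)}=\theta^{(m)}(t)+h^2B_h(t)+O(h^3).$$
As $\langle G_m,B_h\rangle=0$, we have $n^{-1}\tilde X_m^\top VB_h=O_p(h)$. The bias of $\hat\beta_m$ is thus $O_p(h^3)$, which proves (c).

For (d), entry $j$ of $\bar A_m^\top Vg$ is $v_j^\top\sum_i\omega_j(t_i)\Sigma_m^+(t_i)v_iv_i^\top g(t_i)$. Given observation $j$ with $t_j\in[2h,1-2h]$, the sum has mean $\Sigma_m^+\Sigma g(t_j)+O(h)$ and variance $O\{(nh)^{-1}\}$. The other $O(nh)$ entries are bounded. Hence
$$\|A_m^\top Vg-V\Sigma_m^+\Sigma g\|=o_p(\sqrt n).$$
In particular, $\|A_m^\top\tilde X_m\|=o_p(\sqrt n)$. Substituting into $P_m^\top=A_m^\top+(I-A_m^\top)\hat P_m$ and using (A.2) proves the first claim. Substituting into (2) proves the second. ∎

Put $H_m=P_m-P_0$, $d_m=\hat\mu_m-\hat\mu_0$, $d(w)=\sum w_md_m$, and $e=\hat\mu_0-\mu$. Then
$$\hat C_n(w)=\text{const}+\|d(w)\|^2-2\sum_mw_mq_m,\qquad q_m=(\epsilon-e)^\top d_m-\operatorname{tr}(H_m\hat\Omega),\tag{A.5}$$
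with $d_0=0$ and $q_0=0$. For $m\in\mathcal O$, put $\bar H_m=\bar A_m-\bar A_0$ and $\zeta_{nm}=(h/\nu)^{1/2}\sum_{i\ne j}(\bar H_m)_{ij}\epsilon_i\epsilon_j$.

**Lemma A.2.**

(a) $h\|e\|^2=\ell_0+nh^5\|B\|_\Sigma^2+o_p(1)$. For Lipschitz $g$,
$$e^\top Vg=nh^2\langle g,B\rangle+\sqrt n\{\mathbb W_n(\pi_0g)+o_p(1)\}.$$

(b) For $m\in\mathcal P$, $\|d_m\|=O_p(1)$ and $q_m=O_p(1)$.

(c) For $m,l\in\mathcal O$, $e^\top d_m=o_p(h^{-1/2})$ and
$$d_m^\top d_l=(\nu/h)\{Q_{ml}+o_p(1)\},\qquad q_m=(\nu/h)^{1/2}\{\zeta_{nm}+o_p(1)\}.$$

(d) For $m,l\in\mathcal I$, $\|d_m-Vb_m\|=O_p(\sqrt nh)$, $d_m^\top d_l=n\langle b_m,b_l\rangle+O_p(nh)$, and
$$q_m=-nh^2\langle b_m,B\rangle+\sqrt n\{\mathbb W_n(b_m-\pi_0b_m)+o_p(1)\}.$$

(e) For $m$ correct and $l\in\mathcal I$, $d_m^\top d_l=\sqrt n\,[\mathbb W_n\{(\pi_m-\pi_0)b_l\}+o_p(1)]$.

*Proof.* Put $\eta_m=(P_m-I)\mu$, which depends only on the design. For correct $m$, Lemma A.1(c) gives $\|\eta_m-\eta_0\|=o_p(1)$ and $\|\eta_0-h^2VB\|=O_p(1)$. By (A.1) and Lemma A.1(b),
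$$\epsilon^\top P_m^\top P_l\epsilon=\operatorname{tr}(\bar A_m^\top\bar A_l\Omega)+O_p(h^{-1/2})=\frac\nu h\Big\{\int\operatorname{tr}(\Sigma_m^+\Sigma\Sigma_l^+\Xi)\,dt+o_p(1)\Big\}.\tag{A.6}$$
For the last step, $h$ times the trace is, apart from negligible diagonal terms, a U-statistic whose kernel is bounded by $Ch^{-1}1\{|t_i-t_j|\le h\}$. Its variance is $O(n^{-1})$, and its mean follows by a change of variables.

(a) Since $e=\eta_0+P_0\epsilon$, the first claim follows from (A.1) and (A.6). For the second, use Lemma A.1(d) and
$$\eta_0^\top Vg=nh^2\langle g,B\rangle+O_p(nh^3),\qquad nh^3=o(\sqrt n).$$

(b) Here $A_m=A_0$, so $H_m$ has entries $O(n^{-1})$ and bounded nuclear norm. This bounds $\|d_m\|$ and $\operatorname{tr}(H_m\hat\Omega)$. Moreover, $d_m$ lies in the range of $\hat P_0$, which is orthogonal to $\epsilon-e=(I-\hat P_0)(I-A_0)Y$.

(c) We have $\|d_m-H_m\epsilon\|=o_p(1)$, so (A.3) and (A.6) give the formula for $d_m^\top d_l$. Next,
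$$e^\top d_m=\epsilon^\top H_m^\top\eta_0+\epsilon^\top H_m^\top P_0\epsilon+o_p(h^{-1/2}).$$
As $\pi_mB=\pi_0B$, Lemma A.1(d) gives $\|H_m^\top\eta_0\|=o_p(h^{-1/2})$, which bounds the first term.

For the second term, $\|H_m^\top P_0-\bar H_m^\top\bar A_0\|_1=O(1)$ by Lemma A.1(b). Entry $(j,j')$ of $\bar H_m^\top\bar A_0$ is
$$\sum_i\omega_j(t_i)\omega_{j'}(t_i)\,v_j^\top D_m(t_i)v_iv_i^\top\Sigma_0^+(t_i)v_{j'}.$$
Given observations $j$ and $j'$, the summands with $i\notin\{j,j'\}$ are independent, and they are centered by (A.3). The entry thus has conditional second moment at most $C(nh)^{-3}1\{|t_j-t_{j'}|\le2h\}$. Both the Frobenius norm and the sum of the absolute diagonal entries are therefore $o_p(1)$. By (A.1), the second term is $O_p(1)$.

Finally,
$$\epsilon^\top d_m-\operatorname{tr}(H_m\hat\Omega)=\sum_{i\ne j}(H_m)_{ij}\epsilon_i\epsilon_j-\sum_i(H_m)_{ii}(\hat\epsilon_i^2-\epsilon_i^2)+o_p(1).\tag{A.7}$$
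Replacing $H_m$ by $\bar H_m$ in the first sum changes it by $O_p(1)$. Because $M^*$ is correct, $\|\hat\epsilon-\epsilon\|=O_p(h^{-1/2})$. The second sum is then $O_p\{(nh)^{-1}(n/h)^{1/2}\}=o_p(1)$.

(d) The first two claims follow from Lemma A.1(b) and (c). They give $e^\top d_m=e^\top Vb_m+O_p(\sqrt{nh})$, to which (a) applies. Also,
$$\epsilon^\top d_m=\sqrt n\,\mathbb W_n(b_m)+O_p(\sqrt nh)+\epsilon^\top H_m\epsilon.$$
Both $\epsilon^\top H_m\epsilon$ and $\operatorname{tr}(H_m\hat\Omega)$ are $O_p(h^{-1})=o_p(\sqrt n)$.

(e) By (b)–(d), $d_m^\top d_l=\epsilon^\top H_m^\top Vb_l+o_p(\sqrt n)$. Apply Lemma A.1(d). ∎

For fixed $t\in(0,1)$, put $\xi_{nt}=(nh/\nu)^{1/2}\sum_j\omega_j(t)G_0(t)^\top v_j\epsilon_j$.

**Lemma A.3.** The triple $(\mathbb W_n,\zeta_n,\xi_{nt})$ converges to $(\mathbb W,\zeta,\xi_t)$ in finite-dimensional distributions, with $\mathbb W_n$ evaluated at bounded functions.

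*Proof.* Condition on the design. The covariance matrices of $\mathbb W_n$ and $\xi_{nt}$ converge in probability to those stated. So does that of $\zeta_n$, by the U-statistic calculation in (A.6) and by (A.3). The covariance of $\mathbb W_n$ with $\xi_{nt}$ is $O(h^{1/2})$, and both are uncorrelated with $\zeta_n$.

Any linear combination has the form $\sum a_i\varepsilon_i+\sum_{i\ne j}a_{ij}\varepsilon_i\varepsilon_j$ in the standardized errors $\varepsilon_i$. Here $\max|a_i|\to0$, and the symmetric matrix $(a_{ij})$ has operator norm $O(h^{1/2})$.

We use Theorem 2.1 of Mossel, O'Donnell, and Oleszkiewicz (2010). It applies to a unit-variance multilinear polynomial of bounded degree in independent standardized variables with bounded third absolute moments. It states that replacing the variables by standard normals changes the distribution function by an amount that vanishes with the largest influence. Our influences are $a_i^2+4\sum_ja_{ij}^2\to0$.

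After this replacement and a rotation, the polynomial is $\sum\{a_i'Z_i+\lambda_i(Z_i^2-1)\}$ with $\max|\lambda_i|\to0$. Its characteristic function is $\exp\{-s^2\sum(a_i'^2+2\lambda_i^2)/2+o(1)\}$, as required. ∎

The last lemma is a case of the Lipschitz property of polyhedral maps (Robinson 1981).

**Lemma A.4.** Let $c_1,\dots,c_J$ be vectors in a Hilbert space whose convex hull does not contain zero. For $y\in\mathbb R^J$, the function $\|\sum a_mc_m\|^2-2y^\top a$ attains its minimum over $a\ge0$. All minimizers give the same vector $\Psi(y)=\sum a_mc_m$, and $\Psi$ is positively homogeneous and Lipschitz.

*Proof.* Existence follows from coercivity, and uniqueness from strict convexity of the squared norm. Homogeneity follows by scaling. A vector $a\ge0$ is a minimizer exactly when $\langle c_m,\sum a_lc_l\rangle\ge y_m$ for all $m$, with equality if $a_m>0$. The graph of $\Psi$ is therefore a finite union of polyhedral cones. Being single-valued, $\Psi$ is linear on each of finitely many closed polyhedral cones that cover $\mathbb R^J$. It is thus Lipschitz along every segment, with a common constant. ∎

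The lemma applies to $\{b_m\}_{m\in\mathcal I}$, because $\langle\theta,b_m\rangle=-\|b_m\|_\Sigma^2<0$. It also applies to $\{\Gamma^{1/2}\Gamma_m^+\Lambda^{1/2}\}_{m\in\mathcal O}$, whose Gram matrix is $Q$, because each $\Gamma_m^+$ is nonzero and positive semidefinite. In particular,
$$\|b_w\|_\Sigma\ge cw_{\mathcal I},\qquad\sum_{m,l\in\mathcal O}w_mw_lQ_{ml}\ge cw_{\mathcal O}^2.\tag{A.8}$$

### A.2 Proof of Theorem 1

Write $w=\tilde w$. Comparison with model $0$ in (A.5) gives
$$\|d(w)\|^2\le2\sum w_mq_m\le O_p\{(n/h)^{1/2}\}w_{\mathcal I}+O_p(h^{-1/2}).$$
Lemma A.2 and (A.8) give $\|d(w)\|\ge c\sqrt n\,w_{\mathcal I}-O_p(h^{-1/2})$. Together, these yield $w_{\mathcal I}=O_p\{(nh)^{-1/2}\}$ and $\|d(w)\|=O_p(h^{-1/2})$.

Put $\gamma_m=d_m^\top d(w)-q_m$. At a minimum over the simplex, every model with positive weight has $\gamma_m=\gamma$, where $\gamma=\min_l\gamma_l\le\gamma_0=0$. Hence $\sum_{\mathcal O}w_m\gamma_m\le0$. By Lemma A.2(b), (c), and (e), with probability tending to one,
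$$\frac{cw_{\mathcal O}^2}h\le\Big\|\sum_{\mathcal O}w_md_m\Big\|^2\le\sum_{\mathcal O}w_m\{q_m+O_p(h^{-1/2})\}.\tag{A.9}$$
Thus $w_{\mathcal O}=O_p(h^{1/2})$. With probability tending to one, some model in $\mathcal P$ therefore has positive weight. It follows that $\gamma=O_p(h^{-1/2})=o_p(\sqrt n)$, and that $\gamma=0$ if $\mathcal P=\{0\}$.

For $m\in\mathcal I$, Lemma A.2(d) and (e) give
$$n^{-1/2}(\gamma_m-\gamma)=\langle b_m,\sqrt n\,b_w\rangle+\sqrt nh^2\langle b_m,B\rangle-\mathbb W_n(b_m-\pi_0b_m)+r_m.$$
Here $r_m=O_p(1)$ in general, and $r_m=o_p(1)$ if $\mathcal P=\{0\}$. The left side is nonnegative and vanishes when $w_m>0$. These are the optimality conditions in Lemma A.4, so
$$\sqrt n\,b_w=\Psi\big[\{-\sqrt nh^2\langle b_m,B\rangle+\mathbb W_n(b_m-\pi_0b_m)-r_m\}_{m\in\mathcal I}\big].\tag{A.10}$$
By (4), $\Psi[\{-\langle b_m,B\rangle\}_m]=b^*$. Homogeneity and the Lipschitz property give $b_w=h^2b^*+O_p(n^{-1/2})$. The span of the $b_m$ is finite dimensional, so this bound also holds uniformly in $t$.

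Now let $w$ be arbitrary. Lemma A.1(a) and (c), (A.3), and $(B_h)_x=0$ give, uniformly in $w$,
$$\begin{aligned}\hat\beta(t;w)-\beta={}&\sum_{\mathcal P}w_m(\hat\theta_{m,x}-\beta)+b_{w,x}(t)+\Big(\frac\nu{nh}\Big)^{1/2}\sum_{\mathcal O}w_m\Gamma_m^+(t)\xi_{nt}\\&+O_p(h)w_{\mathcal I}+O_p(n^{-1/2})w_{\mathcal O}.\end{aligned}\tag{A.11}$$
The first sum is $O_p(n^{-1/2})$. Inserting the bounds for $\tilde w$ proves (5), and the final assertion follows. ∎

### A.3 Proof of Theorem 2

Expand $L_n(w)=\|e+d(w)\|^2$ by Lemma A.2. Uniformly in $w\in\mathcal H$,
$$hL_n(w)=\ell(w)+o_p(1)(1+h^{-4}w_{\mathcal I}^2),$$
where
$$\ell(w)=\ell_0+\lambda\|B+h^{-2}b_w\|_\Sigma^2+\nu\sum_{m,l\in\mathcal O}w_mw_lQ_{ml}.$$
Since $\ell_0>0$, (A.8) gives $1+h^{-4}w_{\mathcal I}^2\le C\ell(w)$. Hence $hL_n(w)=\{1+o_p(1)\}\ell(w)$ uniformly.

The projection inequality for (4) gives
$$\ell(w)\ge\ell^*+\lambda\|h^{-2}b_w-b^*\|_\Sigma^2+cw_{\mathcal O}^2.$$
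For large $n$, the value $\ell^*$ is attained by weights with $b_w=h^2b^*$ and the remaining mass on model $0$. This proves the limit and the characterization. Theorem 1 shows that $\tilde w$ is asymptotically optimal. The last claim follows from (A.8) and (A.11), because $(nh)^{-1/2}=O(h^2)$. ∎

### A.4 Proofs of Theorem 3 and Remark 2

Let $g_n$ be the element of the span of the $b_m$ that represents the linear functional $b\mapsto\mathbb W_n(b-\pi_0b)$. By (A.10),
$$\sqrt n\,b_{\tilde w}=\operatorname{Proj}_{\mathcal B}(-\sqrt nh^2B+g_n)+o_p(1).$$
In case (a), this equals $\operatorname{Proj}_{\mathcal K}g_n+o_p(1)$.

In case (b), we use the directional derivative of a projection (Haraux 1977), which can be verified directly here. Fix $g$ and put $b=\operatorname{Proj}_{\mathcal K}g$. The optimality conditions for (4) give $b^*\in\mathcal B_0$ and $\langle b_m,B+b^*\rangle\ge0$ for all $m$. For large $s$, we thus have $sb^*+b\in\mathcal B_0$. The residual $-s(B+b^*)+(g-b)$ is orthogonal to $sb^*+b$ and, for large $s$, has nonpositive inner product with every $b_m$. Therefore
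$$\operatorname{Proj}_{\mathcal B}(-sB+g)-sb^*\to\operatorname{Proj}_{\mathcal K}g\qquad(s\to\infty).$$
Both sides are 1-Lipschitz in $g$, so the convergence is uniform on compact sets. As $b_x^*=0$, in both cases
$$\sqrt n\,b_{\tilde w,x}=(\operatorname{Proj}_{\mathcal K}g_n)_x+o_p(1).$$

Next put $u_m=(\nu/h)^{1/2}\tilde w_m=O_p(1)$ for $m\in\mathcal O$. Lemma A.2(c) and (e) give
$$(h/\nu)^{1/2}\gamma_m=(Qu)_m-\zeta_{nm}+(nh/\nu)^{1/2}\,\mathbb W_n\{(\pi_m-\pi_0)b_{\tilde w}\}+o_p(1).$$
The third term is $O_p(h^{1/2})$. In case (a), this holds because $b_{\tilde w}=O_p(n^{-1/2})$. In case (b), it holds because $b_{\tilde w}=h^2b^*+O_p(n^{-1/2})$ and $b^*\in\Theta_0\cap\Theta_m$.

Since $\gamma=0$, the vector $u$ satisfies the optimality conditions of Lemma A.4 with $y=\zeta_n+o_p(1)$. Consequently, $\sum u_m\Gamma_m^+$ is a Lipschitz function of $\zeta_n$ up to $o_p(1)$, and it does not depend on the choice of minimizer. Substitute these expansions into (A.11), and apply Lemmas A.1(d) and A.3. This proves Theorem 3.

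For Remark 2, note that correctness of $M^*$ was used only to bound the second sum in (A.7). If $M^*$ is incorrect, then $\|\hat\epsilon-\epsilon+Vb_{M^*}\|=O_p(\sqrt nh)$. By the law of large numbers, that sum equals
$$h^{-1}\Big[K(0)\int_0^1E\{v_i^\top D_m(t)v_i\,(v_i^\top b_{M^*}(t))^2\mid t_i=t\}\,dt+o_p(1)\Big].$$
The integral is positive when $v_i$ has a conditional density. Hence $q_m\le-c/h$ for all $m\in\mathcal O$, with probability tending to one. The bound on $w_{\mathcal I}$ used only upper bounds on the $q_m$, so it is unaffected. Inequality (A.9) now forces $\tilde w_{\mathcal O}=0$, and the remaining arguments are unchanged. ∎

### A.5 Proof of Theorem 4

In this proof, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the inner product $\int_0^1\operatorname{tr}(W^\top W')\,dt$. Let $\mathbb G$ be a standard Gaussian vector in the span of all the $\Pi_T$.

Under homoscedasticity, $\Xi=\sigma^2\Sigma$ and $\Lambda=\sigma^2\Gamma$. The columns of $G_0$ lie in $\Theta_0$, so $N$ is independent of $\hat b$. It contributes $\sigma^2k$ to (7). The last term of (6) has mean zero given $(\mathbb W,\zeta)$ and contributes $\sigma^2E\|\sum\hat u_m\Pi_{T_m}\|^2$.

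We have $Q_{ml}=\sigma^2\langle\Pi_{T_m},\Pi_{T_l}\rangle$, and we may take $\zeta_m=\sqrt2\sigma^2\langle\mathbb G,\Pi_{T_m}\rangle$. Then $\sum\hat u_m\Pi_{T_m}$ is $\sqrt2$ times the projection of $\mathbb G$ onto the cone, which proves (7). In the diagonal case the cone is a $k$-dimensional orthant, so $\delta=k/2$.

It remains to bound $\delta$. The norm of the projection is the supremum of $\langle\mathbb G,W\rangle$ over elements of the cone with $\|W\|\le1$. It suffices to find a random variable $\chi$ with $E\chi^2\le5/2$ such that
$$|\langle\mathbb G,W\rangle|\le15\chi\sqrt k\,\|W\|\tag{A.12}$$
for every convex combination $W$ of the $\Pi_T$ with $T\neq\emptyset$. The idea is to compare $W$ with projections onto larger and larger random unions of subsets.

*Step 1: unions.* For sets $T_1,\dots,T_J$ with union $T$, we have $\Pi_T\Pi_{T_i}=\Pi_{T_i}$ and $|T|\le\sum|T_i|$. Expanding the square gives
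$$\Big\|\sum_i\Pi_{T_i}-\Pi_T\Big\|^2=\sum_{i\ne j}\langle\Pi_{T_i},\Pi_{T_j}\rangle-\sum_i|T_i|+|T|\le\sum_{i\ne j}\langle\Pi_{T_i},\Pi_{T_j}\rangle.\tag{A.13}$$

*Step 2: a simultaneous bound.* Put $\Delta(T,T')=\Pi_T+\Pi_{T'}-\Pi_{T\cup T'}$ and $\phi(a)=a\log(e^2k/a)$. The function $\phi$ is increasing and concave on $(0,k]$, and $\phi(1)\ge2$. Since $\binom kj\le(ek/j)^j$, we have $\sum_{T\ne\emptyset}e^{-\phi(|T|)}\le(e-1)^{-1}$.

Let $\chi$ be the smallest number such that, for all nonempty $T$ and $T'$,
$$|\langle\mathbb G,\Delta(T,T')\rangle|\le\chi\,\|\Delta(T,T')\|\,\{\phi(|T|)+\phi(|T'|)\}^{1/2}.\tag{A.14}$$
A union bound gives $P(\chi^2>y)\le e^{-2(y-2)}$ for $y\ge2$. Hence $E\chi^2\le5/2$.

*Step 3: doubling.* Fix $\mathbb G$, and write $W=E\Pi_T$ for a random nonempty set $T$. Expectations in this step are over random sets only. Put $s=E|T|$, so that $s=\int\operatorname{tr}W\,dt\le\sqrt k\|W\|$.

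Let $T^{(l)}$ be the union of $2^l$ independent copies of $T$, and put $W_l=E\Pi_{T^{(l)}}$. By (A.13) and Jensen's inequality, $\|2^lW-W_l\|\le2^l\|W\|$. Thus
$$\|W_l\|\le2^{l+1}\|W\|.$$
For two independent copies of $T^{(l)}$, the matrix $\Delta$ has mean $2W_l-W_{l+1}$, and (A.13) gives $E\|\Delta\|^2\le2\|W_l\|^2$. If $2^ls\le k$, then (A.14), the Cauchy–Schwarz inequality, and the concavity of $\phi$ yield
$$|\langle\mathbb G,2W_l-W_{l+1}\rangle|\le2\chi\|W_l\|\phi(2^ls)^{1/2}\le2^{l+2}\chi\|W\|\phi(2^ls)^{1/2}.$$

Let $L\ge0$ be the largest integer with $2^Ls\le k$. We have the telescoping identity
$$W=\sum_{l<L}2^{-l-1}(2W_l-W_{l+1})+2^{-L}W_L.$$
Since $2^ls\le k2^{l-L}$, the sum contributes to $|\langle\mathbb G,W\rangle|$ at most
$$2\chi\sqrt k\,\|W\|\sum_{j\ge1}2^{-j/2}(2+j\log2)^{1/2}\le11\chi\sqrt k\,\|W\|.$$
Taking $T'=T$ in (A.14) gives $|\langle\mathbb G,\Pi_T\rangle|\le2\chi k$ for every $T$. As $2^{-L}<2s/k$, the last term contributes at most $4\chi s\le4\chi\sqrt k\|W\|$. This proves (A.12). ∎

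### A.6 Proof of Theorem 5

The proof of Theorem 1 shows that $\tilde w_0\to1$ in probability. Hence $\hat m=0$ with probability tending to one. The $x$-rows of $U_0(t)$ vanish, which gives the first claim.

Theorem 1 and Lemma A.2 give $\|d(\tilde w)-h^2Vb^*\|=O_p(1)$. Put $b^\circ=\Sigma_0^+\Sigma b^*$. By Lemma A.1(a) and (b),
$$\|\check\mu-\mu-e-h^2Vb^\circ\|=O_p(1).$$
Lemma A.2(a) then yields $h\|\check\mu-\mu\|^2\to\ell_0+\lambda\|B+b^\circ\|_\Sigma^2$ in probability.

Finally, $b^*-b^\circ=G_0b_x^*$ is orthogonal to $B+b^\circ$, and its squared norm is $\int b_x^{*\top}\Gamma b_x^*f\,dt$. The result follows from Pythagoras' identity and Theorem 2. ∎

### A.7 Proof of Corollary 1

Because all candidates use all covariates, $\mathcal P=\{0\}$. An incorrect candidate has $\emptyset\ne S_m\subseteq\{1,\dots,k\}$. Put $\alpha^c=\alpha-E\alpha(t_i)$, and let $\iota$ be the last coordinate vector of $\mathbb R^p$. By (A.2),
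$$b_m=-\alpha^c(I-\Sigma_m^+\Sigma)\iota.$$
Put $\rho_m=\iota^\top\Sigma\Sigma_m^+\Sigma\iota$, which lies in $(0,\Sigma_{pp})$ by the assumptions on $\Sigma$. Then
$$\langle B,b_m\rangle=-\tfrac12\kappa\,(\Sigma_{pp}-\rho_m)\operatorname{cov}\{\alpha(t_i),\alpha''(t_i)\}.$$

If the covariance is nonpositive, then $b^*=0$. If it is negative, then also $\mathcal K=\{0\}$. If it is positive, then $b^*=\sum a_mb_m\ne0$ with $a_m\ge0$, and
$$E(z_ix_i^\top)\,b_x^*=\alpha^c\sum_ma_m\rho_m\not\equiv0.$$
Theorems 1 and 3 complete the proof. ∎

## References

Amelunxen, D., Lotz, M., McCoy, M. B., and Tropp, J. A. (2014), "Living on the Edge: Phase Transitions in Convex Programs with Random Data," *Information and Inference*, 3, 224–294.

Fan, J., and Huang, T. (2005), "Profile Likelihood Inferences on Semiparametric Varying-Coefficient Partially Linear Models," *Bernoulli*, 11, 1031–1057.

Fan, Y., and Ullah, A. (1999), "Asymptotic Normality of a Combined Regression Estimator," *Journal of Multivariate Analysis*, 71, 191–240.

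Glad, I. K. (1998), "Parametrically Guided Non-Parametric Regression," *Scandinavian Journal of Statistics*, 25, 649–668.

Hansen, B. E. (2007), "Least Squares Model Averaging," *Econometrica*, 75, 1175–1189.

Haraux, A. (1977), "How to Differentiate the Projection on a Convex Set in Hilbert Space. Some Applications to Variational Inequalities," *Journal of the Mathematical Society of Japan*, 29, 615–631.

Hjort, N. L., and Claeskens, G. (2003), "Frequentist Model Average Estimators," *Journal of the American Statistical Association*, 98, 879–899.

Hu, T., and Xia, Y. (2012), "Adaptive Semi-Varying Coefficient Model Selection," *Statistica Sinica*, 22, 575–599.

Li, Q., Huang, C. J., Li, D., and Fu, T. T. (2002), "Semiparametric Smooth Coefficient Models," *Journal of Business & Economic Statistics*, 20, 412–422.

Liu, C.-A. (2015), "Distribution Theory of the Least Squares Averaging Estimator," *Journal of Econometrics*, 186, 142–159.

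Mossel, E., O'Donnell, R., and Oleszkiewicz, K. (2010), "Noise Stability of Functions with Low Influences: Invariance and Optimality," *Annals of Mathematics*, 171, 295–341.

Peng, J. (2026), "Optimal Rates for Aggregation of Affine Estimators," arXiv:2609.07166.

Rice, J. (1986), "Convergence Rates for Partially Splined Models," *Statistics & Probability Letters*, 4, 203–208.

Robinson, S. M. (1981), "Some Continuity Properties of Polyhedral Multifunctions," *Mathematical Programming Study*, 14, 206–214.

Wang, H., Zou, G., and Wan, A. T. K. (2012), "Model Averaging for Varying-Coefficient Partially Linear Measurement Error Models," *Electronic Journal of Statistics*, 6, 1017–1039.

Xia, Y., Zhang, W., and Tong, H. (2004), "Efficient Estimation for Semivarying-Coefficient Models," *Biometrika*, 91, 661–681.

Yang, Y. (2005), "Can the Strengths of AIC and BIC Be Shared? A Conflict between Model Identification and Regression Estimation," *Biometrika*, 92, 937–950.

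Zhang, X., and Liu, C.-A. (2019), "Inference after Model Averaging in Linear Regression Models," *Econometric Theory*, 35, 816–841.

Zhu, R., Wan, A. T. K., Zhang, X., and Zou, G. (2019), "A Mallows-Type Model Averaging Estimator for the Varying-Coefficient Partially Linear Model," *Journal of the American Statistical Association*, 114, 882–892.

Zhuang, Y., Lv, J., and Li, T. (2026), "Spatially Varying Coefficient Mallows Model Averaging," arXiv:2603.13930.

Zou, J., Wang, W., Zhang, X., and Zou, G. (2021), "Optimal Model Averaging for Single-Index Models with Divergent Dimensions," arXiv:2112.15100.
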